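\documentclass[11pt,reqno]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}

\newcommand{\rset}{\mathbb{R}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\pscal}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\eqdef}{\stackrel{\mathrm{def}}{=}}
\newcommand{\kmax}{K_{\max}}
\newcommand{\vmin}{v_{\min}}
\newcommand{\vmax}{v_{\max}}
\newcommand{\LV}{L_{\dot V}}
\newcommand{\hatS}{\widehat{S}}
\newcommand{\tildeS}{\widetilde{S}}
\newcommand{\Smem}{\mathsf{S}}
\newcommand{\map}{\mathsf{T}}
\newcommand{\R}{\mathsf{R}}

\newtheorem{assumption}{A\hspace{-3pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Fast Incremental Expectation Maximization: a short proof of
  nonasymptotic convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Fast Incremental Expectation Maximization (FIEM) is a variance reduced
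  EM algorithm for a sum of $n$ losses. Fort, Gach and Moulines
  established a general inequality for this algorithm, valid for
  arbitrary step sizes, from which they derived all their complexity
  bounds. In this paper, we first give a short proof of this inequality,
  with the same assumptions and the same constants. We add to the
  objective a quadratic penalty, of the kind used by Reddi et al.\ for
  SAGA, and apply the descent lemma once to the sum. The coefficients of
  the inequality are then read from the curvature of this function, and
  no recursion on the variance has to be solved. Then, we recover the
  complexity bounds from a single estimate of a geometric sum. We also
  show that one explicit step size reaches the accuracy $\epsilon$ in
  $O(\min\{n^{2/3}\epsilon^{-1},\epsilon^{-3}\})$ iterations, which
  contains both known rates, $O(n^{2/3}\epsilon^{-1})$ and
  $O(\sqrt n\,\epsilon^{-3/2})$.
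\end{abstract}

\noindent{\bf keywords:} Incremental Expectation Maximization algorithm;
Stochastic Approximation; Variance reduction; Finite-sum optimization.

\section{Introduction}

The Expectation Maximization (EM) algorithm of \citet{dempster} minimizes
the negative log-likelihood of a latent variable model by alternating the
computation of a conditional expectation and an optimization step. With
$n$ independent observations, this expectation is an average of $n$ terms,
so that each iteration visits the whole data set.

Incremental methods avoid this cost. The {\em incremental EM} of
\citet{neal} stores the $n$ terms and refreshes a few of them at a time,
while the {\em Online EM} of \citet{cappe} tracks their average by
Stochastic Approximation. {\em Fast Incremental EM} (FIEM), due to
\citet{karimi}, combines the two mechanisms: as in SAGA \citep{defazio},
the stored terms serve as a control variate. \citet{karimi} proved that
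FIEM, stopped at a random time in the manner of \citet{ghadimi}, is
$\epsilon$-stationary in expectation after $O(n^{2/3}\epsilon^{-1})$
iterations.

\citet[Theorem~3]{fgm} obtained a more precise result. It holds for any
sequence of step sizes, depends on the quadratic mean of the individual
Lipschitz constants, and also controls the error of the stored average. It
implies the above rate with better constants, a second rate
$O(\sqrt n\,\epsilon^{-3/2})$, and bounds for non-uniform termination
rules. To our knowledge, the original proof is the only one available. It
treats the objective and the noise separately. A recursion for the noise
is derived from a conditional form of Young's inequality over two
interlaced filtrations, and is solved explicitly (their Lemma~8 and
Proposition~9). The solution is inserted in a descent inequality, a double
sum is reordered, and the resulting coefficients are compared with those
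of the statement.

The main goal of this paper is to replace this argument with a one-step
computation; see Theorem~\ref{theo:main} and Section~\ref{sec:proof:main}.
We penalize the objective by the mean squared distance to the points at
which the stored terms were computed. One half of an iteration of FIEM
deletes a term of the penalty. The other half is a stochastic step on the
penalized objective, which is a smooth function, and the descent lemma for
this function yields all the coefficients of the theorem at once. The
recursion for the noise, its solution, the double sum and the final
comparison are no longer needed. The only probabilistic operation is an
average over one uniform index.

The ingredients have the following origins. A Lyapunov function made of
the objective and such a penalty, with weights defined backwards in time,
was used by \citet[Lemma~1]{reddi:saga} for non-convex SAGA; see
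\citet{horvath} for arbitrary sampling and \citet{li} for an abstract
framework. \citet{reddi:saga} consider a gradient field, a constant step
size and a common Lipschitz constant. They expand the objective and the
penalty separately, and their bound on the second moment of the step loses
a factor $2$ as well as the term which controls the stored average. The
exact variance decomposition that we use instead, and the weighting by the
individual Lipschitz constants, are from \citet{fgm}. Our contribution is
to treat the penalized objective as a single smooth function, and to show
that this gives the theorem of \citet{fgm} exactly. A short analysis of
SAGA of a different nature, through a high probability bound on the
delays, was recently given by \citet{zhu}; it uses step sizes of order
$1/n$ up to a logarithm, and does not lead to the rate $n^{2/3}$.

Our second goal is to shorten the passage from the theorem to the
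complexity bounds. Propositions~4, 5 and~6 of \citet{fgm} are recovered,
with their constants, in Sections~\ref{sec:uniform}
and~\ref{sec:nonuniform}, together with a step size which achieves the two
rates simultaneously.

\paragraph{Notations.}
We keep the notations of \citet{fgm} where possible, and quote their
results with the numbering of the arXiv version. The Euclidean scalar
product and norm are $\pscal{\cdot}{\cdot}$ and $\|\cdot\|$. A dot denotes
the gradient of a real function and the Jacobian matrix of a vector-valued
one. We write $[n]\eqdef\{0,\ldots,n\}$ and
$[n]^\star\eqdef\{1,\ldots,n\}$. Empty sums equal $0$ and empty products
equal $1$.

\section{FIEM for finite-sum optimization}
\label{sec:algo}

\subsection{EM in the expectation space}

The function to be minimized over $\Theta\subseteq\rset^d$ is
\[
F(\theta)\eqdef\frac1n\sum_{i=1}^n\mathcal L_i(\theta)+\R(\theta),
\qquad
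\mathcal L_i(\theta)\eqdef-\log\int_{\mathsf Z}\tilde h_i(z)\,
e^{\pscal{s_i(z)}{\phi(\theta)}}\,\nu(\mathrm dz).
\]
The assumptions below are those of \citet{fgm}. The first three make the
two steps of EM meaningful.

\begin{assumption}\label{hyp:model}
  The set $\Theta$ is convex and measurable, and $\nu$ is a
  $\sigma$-finite positive measure on a measurable space $\mathsf Z$. The
  maps $\R:\Theta\to\rset$, $\phi:\Theta\to\rset^q$,
  $\tilde h_i:\mathsf Z\to\rset_+$ and $s_i:\mathsf Z\to\rset^q$ are
  measurable, and each $\mathcal L_i$ is finite on $\Theta$.
\end{assumption}

\begin{assumption}\label{hyp:bars}
  The integrals
  $\bar s_i(\theta)\eqdef\int_{\mathsf Z}s_i(z)\,\tilde h_i(z)\,
  e^{\pscal{s_i(z)}{\phi(\theta)}+\mathcal L_i(\theta)}\,\nu(\mathrm dz)$
  are well defined and can be computed, for $\theta\in\Theta$ and
  $i\in[n]^\star$.
\end{assumption}

\begin{assumption}\label{hyp:T}
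  For each $s\in\rset^q$, exactly one point $\map(s)\in\Theta$ minimizes
  $\theta\mapsto\R(\theta)-\pscal{s}{\phi(\theta)}$ over $\Theta$.
\end{assumption}

Set $\bar s\eqdef n^{-1}\sum_{i=1}^n\bar s_i$. In terms of the statistic
$s$, an iteration of EM maps $s$ to $\bar s\circ\map(s)$. The objective
and the mean field are
\[
V(s)\eqdef F\circ\map(s),\qquad h(s)\eqdef\bar s\circ\map(s)-s .
\]
They are linked under the following regularity conditions.

\begin{assumption}\label{hyp:reg}
  \begin{enumerate}[label=(\roman*)]
  \item $\map$ is $C^1$ on $\rset^q$; $\phi$ and $\R$ are $C^1$ on an open
    set containing $\Theta$.
  \item $F$ is $C^1$ on this set, and
    $\dot F=\dot\R-\dot\phi^{\,T}\bar s$ on $\Theta$.
  \item The Jacobian matrix $B(s)$ of $\phi\circ\map$ is symmetric and
    positive definite at every $s\in\rset^q$.
  \end{enumerate}
\end{assumption}

\begin{proposition}\label{prop:grad}
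  Assume A\ref{hyp:model} to A\ref{hyp:reg}. Then $\dot V(s)=-B(s)h(s)$
  for all $s\in\rset^q$.
\end{proposition}

This identity is classical \citep[Lemma~2]{delyon}. For completeness, it
is proved in Section~\ref{sec:proof:grad}.

\subsection{The Fast Incremental EM algorithm}

Fix a number of iterations $\kmax\ge1$, positive step sizes
$\gamma_1,\ldots,\gamma_{\kmax}$ and a point $\hatS^0\in\rset^q$. Let
$I_1,J_1,I_2,J_2,\ldots$ be independent and uniform on $[n]^\star$. FIEM
starts from the memory $\Smem_{0,i}\eqdef\bar s_i\circ\map(\hatS^0)$,
$i\in[n]^\star$. For $k\in[\kmax-1]$, it first refreshes the memory,
\begin{equation}\label{eq:memory}
\Smem_{k+1,i}\eqdef
\begin{cases}
\bar s_i\circ\map(\hatS^k)&\text{if } i=I_{k+1},\\
\Smem_{k,i}&\text{otherwise},
\end{cases}
\qquad
\tildeS^{k+1}\eqdef\frac1n\sum_{i=1}^n\Smem_{k+1,i},
\end{equation}
and then moves the iterate,
\begin{equation}\label{eq:move}
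\hatS^{k+1}\eqdef\hatS^k+\gamma_{k+1}
\left(\bar s_{J_{k+1}}\circ\map(\hatS^k)-\hatS^k
+\tildeS^{k+1}-\Smem_{k+1,J_{k+1}}\right).
\end{equation}
The average in \eqref{eq:memory} is updated recursively, since only one of
its terms changes. Every random variable below takes finitely many values,
so all expectations are finite.

\section{Nonasymptotic bounds in expectation}
\label{sec:bounds}

The last assumption is quantitative.

\begin{assumption}\label{hyp:lip}
  \begin{enumerate}[label=(\roman*)]
  \item The eigenvalues of all the matrices $B(s)$ lie in an interval
    $[\vmin,\vmax]\subset(0,\infty)$.
  \item For $i\in[n]^\star$, the map $\bar s_i\circ\map$ is
    $L_i$-Lipschitz on $\rset^q$.
  \item The gradient $\dot V$ is $\LV$-Lipschitz on $\rset^q$.
  \end{enumerate}
\end{assumption}

We put $L^2\eqdef n^{-1}\sum_{i=1}^nL_i^2$ and
$\Delta V\eqdef V(\hatS^0)-\PE[V(\hatS^{\kmax})]$. By
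Proposition~\ref{prop:grad} and A\ref{hyp:lip}-(i),
\begin{equation}\label{eq:drift}
\pscal{\dot V(s)}{h(s)}\le-\vmin\|h(s)\|^2,\qquad
\|\dot V(s)\|\le\vmax\|h(s)\| .
\end{equation}
In particular, a bound on $\|h\|$ is also a bound on the gradient of the
objective.

\subsection{The general inequality}

\begin{theorem}[{\citealp[Theorem~3]{fgm}}]\label{theo:main}
  Assume A\ref{hyp:model} to A\ref{hyp:lip}. Let
  $\beta_1,\ldots,\beta_{\kmax}$ be arbitrary positive numbers, and define
  for $k\in[\kmax-1]$
  \begin{align*}
  \Lambda_k&\eqdef\left(1+\frac1{\beta_{k+1}}\right)
  \sum_{j=k+1}^{\kmax-1}\gamma_{j+1}^2\prod_{\ell=k+2}^j
  \left(1-\frac1n+\beta_\ell+\gamma_\ell^2L^2\right),\\
  \alpha_k&\eqdef\gamma_{k+1}\vmin
  -\gamma_{k+1}^2\left(1+\Lambda_kL^2\right)\frac{\LV}2,\\
  \delta_k&\eqdef\gamma_{k+1}^2
  \left(1+\frac{\beta_{k+1}}{1+\beta_{k+1}}\Lambda_kL^2\right)\frac{\LV}2 .
  \end{align*}
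  Whatever the positive step sizes, the sequence
  \eqref{eq:memory}--\eqref{eq:move} satisfies
  \begin{equation}\label{eq:main}
  \sum_{k=0}^{\kmax-1}\left\{\alpha_k\,\PE\big[\|h(\hatS^k)\|^2\big]
  +\delta_k\,\PE\big[\|\tildeS^{k+1}-\bar s\circ\map(\hatS^k)\|^2\big]
  \right\}\le\Delta V .
  \end{equation}
\end{theorem}

The proof is in Section~\ref{sec:proof:main}; its idea is the following.
We consider $W_k=V+c_kQ_k$, where $Q_k$ is the quadratic penalty described
in the introduction and $c_k\ge0$. The refresh \eqref{eq:memory}
multiplies the expected penalty by $1-1/n$. The variance of the move
\eqref{eq:move} is bounded by the penalty itself, and the descent lemma
for $W_{k+1}$ multiplies it by $\gamma_{k+1}^2/2$ times the Lipschitz
constant of $\dot W_{k+1}$. This factor is exactly $\delta_k$. The weights
$c_k$ are those for which the resulting inequalities telescope.

\subsection{A uniform random stopping rule}
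\label{sec:uniform}

From now on in this section, A\ref{hyp:model} to A\ref{hyp:lip} are in
force and $L,\LV>0$. For a random time $K\in[\kmax-1]$ independent of the
path, set
\[
\mathsf E_1\eqdef\PE\big[\|h(\hatS^K)\|^2\big],\qquad
\mathsf E_2\eqdef\PE\big[\|\tildeS^{K+1}-\bar s\circ\map(\hatS^K)\|^2\big].
\]
We call a pair $(\gamma,G)$ of positive numbers {\em admissible} if, for
some $\beta>0$,
\begin{equation}\label{eq:admissible}
1+\left(1+\frac1\beta\right)\gamma^2L^2\sum_{j=0}^{\kmax-1}\rho^j\le G,
\qquad\text{where}\quad\rho\eqdef1-\frac1n+\beta+\gamma^2L^2 .
\end{equation}

\begin{proposition}[application of Theorem~\ref{theo:main}]
  \label{prop:uniform}
  Let $(\gamma,G)$ be admissible, with $\gamma G\LV=2\mu\vmin$ for some
  $\mu\in(0,1)$. If all the step sizes equal $\gamma$ and $K$ is uniform,
  then
  \begin{equation}\label{eq:uniform}
  \mathsf E_1+\frac{\mu}{(1-\mu)G}\,\mathsf E_2
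  \le\frac{G}{\kmax}\,\frac{\LV}{2\mu(1-\mu)\vmin^2}\,\Delta V .
  \end{equation}
\end{proposition}

\begin{proposition}\label{prop:pairs}
  Let $\lambda\in(0,1)$, $C>0$ and $\kappa\eqdef1/n+1/(1-\lambda)$. The
  following pairs are admissible.
  \begin{enumerate}[label=(\alph*)]
  \item When $n>(C/\lambda)^3$:
    \[
    \gamma=\frac{\sqrt C}{n^{2/3}L},\qquad
    G=1+\frac{n^{2/3}\,C\kappa}{\lambda-Cn^{-1/3}} .
    \]
  \item When $n^{1/3}\kmax^{-2/3}\le\lambda/C$:
    \[
    \gamma=\frac{\sqrt C}{(n\kmax)^{1/3}L},\qquad
    G=1+(n\kmax)^{1/3}\,C\kappa .
    \]
  \item For all $n$ and $\kmax$, with $m\eqdef\min\{n,\kmax\}$ and
    $\bar L\eqdef\max\{L,\LV/\vmin\}$:
    \[
    \gamma=\frac1{3\bar L\,m^{2/3}},\qquad G=\frac{\vmin}{\gamma\LV} .
    \]
  \end{enumerate}
\end{proposition}

The proofs are in Sections~\ref{sec:proof:rules}
and~\ref{sec:proof:pairs}. In the notations of \citet{fgm}, $G$ is
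$n^{2/3}f_n(C,\lambda)$ in case (a) and
$(n\kmax)^{1/3}\tilde f_n(C,\lambda)$ in case (b), and the condition
$\gamma G\LV=2\mu\vmin$ is their equation for $C$. Hence
\eqref{eq:uniform} gives their Propositions~4 and~5.

In case (c) there is no equation to solve: $\mu=1/2$, and
\eqref{eq:uniform} reads
\[
\mathsf E_1+\frac{\mathsf E_2}{G}\le
\frac{6\bar L}{\vmin}\,\frac{\min\{n,\kmax\}^{2/3}}{\kmax}\,\Delta V .
\]
If $V$ is bounded from below, set
$r\eqdef6\bar L\,(V(\hatS^0)-\inf V)/(\vmin\epsilon)$. Then
\[
\kmax\ge\min\{n^{2/3}r,\;r^3\}\quad\Longrightarrow\quad
\mathsf E_1\le\epsilon .
\]
Since $\min\{n^{2/3}r,r^3\}\le(n^{2/3}r)^{3/4}(r^3)^{1/4}
=\sqrt n\,r^{3/2}$, this one step size achieves both rates of \citet{fgm}.
As in that paper, we count iterations; the initialization of the memory
costs $n$ further evaluations. The scaling $m^{-2/3}$ is familiar from the
analysis of SVRG with epochs of length $m$ \citep{allenzhu,reddi:svrg}.

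\subsection{A non-uniform random stopping rule}
\label{sec:nonuniform}

\begin{proposition}[application of Theorem~\ref{theo:main}]
  \label{prop:nonuniform}
  Let $(\gamma,G)$ be admissible, with $\gamma G\LV=\vmin$. Suppose that
  $K$ takes each value $k\in[\kmax-1]$ with probability $p_k>0$, and set
  $p_\star\eqdef\max_kp_k$. With the step sizes
  $\gamma_{k+1}=\gamma\,(1-\sqrt{1-p_k/p_\star})$,
  \[
  \mathsf E_1+\frac{p_\star G\LV^2}{\vmin^2}\sum_{k=0}^{\kmax-1}
  \gamma_{k+1}^2\,
  \PE\big[\|\tildeS^{k+1}-\bar s\circ\map(\hatS^k)\|^2\big]
  \le\frac{2p_\star G\LV}{\vmin^2}\,\Delta V .
  \]
\end{proposition}

The proof is in Section~\ref{sec:proof:rules}. For the pair (a), this is
Proposition~6 of \citet{fgm}, with the step sizes written in closed form.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:grad}}
\label{sec:proof:grad}

Fix $s$. By A\ref{hyp:T}, the $C^1$ function
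$u\mapsto\R(\map(u))-\pscal{s}{\phi(\map(u))}$ on $\rset^q$ is minimal at
$u=s$, whence $\dot\map(s)^T\dot\R(\map(s))=B(s)^Ts$. The chain rule and
A\ref{hyp:reg} then give
\[
\dot V(s)=\dot\map(s)^T\dot\R(\map(s))-B(s)^T\bar s\circ\map(s)
=-B(s)h(s). \tag*{$\square$}
\]

\subsection{Proofs of Section~\ref{sec:bounds}}

\subsubsection{Proof of Theorem~\ref{theo:main}}
\label{sec:proof:main}

We use the descent lemma \citep[Lemma~1.2.3]{nesterov}: if $\dot W$ is
$M$-Lipschitz on $\rset^q$, then
$W(s+u)\le W(s)+\langle\dot W(s),u\rangle+M\|u\|^2/2$ for all $s,u$.

\paragraph{The penalized objective.}
Set $x_{0,i}\eqdef\hatS^0$; let $x_{k+1,i}$ be $\hatS^k$ if $i=I_{k+1}$,
and $x_{k,i}$ otherwise. Thus $\Smem_{k,i}=\bar s_i\circ\map(x_{k,i})$.
Define
\[
Q_k(s)\eqdef\frac1n\sum_{i=1}^nL_i^2\,\|s-x_{k,i}\|^2,\qquad
W_k\eqdef V+c_kQ_k,
\]
where $c_{\kmax}\eqdef0$ and
$c_k\eqdef\gamma_{k+1}^2\LV/2
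+(1-1/n+\beta_{k+1}+\gamma_{k+1}^2L^2)\,c_{k+1}$.

Fix $k\in[\kmax-1]$, and write $\gamma,\beta,c,Q,W$ for
$\gamma_{k+1},\beta_{k+1},c_{k+1},Q_{k+1},W_{k+1}$. The recursion for the
weights is Horner's scheme for the sum in $\Lambda_k$, so that
$\Lambda_k\LV/2=(1+1/\beta)\,c$. The coefficients of the theorem therefore
satisfy
\begin{equation}\label{eq:coef}
\delta_k=\gamma^2\left(\frac{\LV}2+cL^2\right),\qquad
\alpha_k=\gamma\vmin-\delta_k-\frac{c\gamma^2L^2}\beta,
\end{equation}
and
\begin{equation}\label{eq:weights}
c_k=\left(1-\frac1n+\beta\right)c+\delta_k
\ge\left(1-\frac1n\right)\big((1+\beta)c+\delta_k\big).
\end{equation}

\paragraph{The move.}
Fix all the draws which precede $J\eqdef J_{k+1}$, and let $\PE_J$ be the
average over $J$. The point $s\eqdef\hatS^k$ and the functions $Q,W$ do
not depend on $J$. Put $e_i\eqdef\bar s_i\circ\map(s)-\Smem_{k+1,i}$; the
average of these vectors is $\bar e=\bar s\circ\map(s)-\tildeS^{k+1}$. By
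\eqref{eq:move}, $\hatS^{k+1}=s+\gamma H$ with $H=h(s)+e_J-\bar e$. Hence
$\PE_J[H]=h(s)$ and, since $\|e_i\|\le L_i\|s-x_{k+1,i}\|$,
\begin{equation}\label{eq:moment}
\PE_J\big[\|H\|^2\big]
=\|h(s)\|^2+\frac1n\sum_{i=1}^n\|e_i\|^2-\|\bar e\|^2
\le\|h(s)\|^2+Q(s)-\|\bar e\|^2 .
\end{equation}
Next, \eqref{eq:drift} and the inequality
$2\pscal ab\le\beta\|a\|^2+\|b\|^2/\beta$, applied with $a=s-x_{k+1,i}$
and $b=\gamma h(s)$ for each $i$, give
\begin{equation}\label{eq:slope}
\gamma\pscal{\dot W(s)}{h(s)}\le-\gamma\vmin\|h(s)\|^2
+c\left(\beta Q(s)+\frac{\gamma^2L^2}\beta\|h(s)\|^2\right).
\end{equation}
The gradient of $W$ is $(\LV+2cL^2)$-Lipschitz. By the descent lemma and
\eqref{eq:coef}, and then by \eqref{eq:moment} and \eqref{eq:slope},
\begin{align}
\PE_J\big[W(\hatS^{k+1})\big]
&\le W(s)+\gamma\pscal{\dot W(s)}{h(s)}
+\delta_k\,\PE_J\big[\|H\|^2\big]\nonumber\\
&\le V(s)+\big((1+\beta)c+\delta_k\big)Q(s)
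-\alpha_k\|h(s)\|^2-\delta_k\|\bar e\|^2 .\label{eq:step}
\end{align}

\paragraph{The refresh.}
The sum $Q_{k+1}(\hatS^k)$ is $Q_k(\hatS^k)$ deprived of its term of index
$I_{k+1}$. This index is uniform and independent of $\hatS^k$ and $Q_k$,
so $\PE[Q_{k+1}(\hatS^k)]=(1-1/n)\,\PE[Q_k(\hatS^k)]$. Taking expectations
in \eqref{eq:step} and using \eqref{eq:weights}, we get
\begin{multline*}
\alpha_k\,\PE\big[\|h(\hatS^k)\|^2\big]
+\delta_k\,\PE\big[\|\tildeS^{k+1}-\bar s\circ\map(\hatS^k)\|^2\big]\\
\le\PE\big[W_k(\hatS^k)\big]-\PE\big[W_{k+1}(\hatS^{k+1})\big].
\end{multline*}
Sum over $k$. As $Q_0(\hatS^0)=0$ and $c_{\kmax}=0$, the right-hand sides
add up to $\Delta V$. \hfill$\square$

\paragraph{Remark.}
The argument applies to any nonnegative weights with $c_{\kmax}=0$ which
satisfy the inequality between the two ends of \eqref{eq:weights}, the
coefficients being defined by \eqref{eq:coef}. Choosing equality proves
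Theorem~\ref{theo:main} with $\Lambda_k$ replaced by the smaller quantity
\[
\Lambda_k'\eqdef\left(1+\frac1{\beta_{k+1}}\right)
\sum_{j=k+1}^{\kmax-1}\gamma_{j+1}^2\left(1-\frac1n\right)^{j-k}
\prod_{\ell=k+2}^j\left(1+\beta_\ell+\gamma_\ell^2L^2\right).
\]
This is the form reached in Section~6.2.1 of \citet{fgm}, where the
statement is then deduced from $\Lambda_k'\le\Lambda_k$. That comparison
alone justifies $\alpha_k$ but not $\delta_k$, which increases with
$\Lambda_k$. Their applications are unaffected, and the above proof
establishes both forms.

\subsubsection{Proof of Propositions~\ref{prop:uniform}
  and~\ref{prop:nonuniform}}
\label{sec:proof:rules}

In both statements, $0<\gamma_k\le\gamma$ for all $k$. Apply
Theorem~\ref{theo:main} with every $\beta_k$ equal to the number $\beta$
of \eqref{eq:admissible}. Then $1+\Lambda_kL^2\le G$, and therefore
\[
\alpha_k\ge\gamma_{k+1}\left(\vmin-\gamma_{k+1}\frac{G\LV}2\right),
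\qquad\delta_k\ge\gamma_{k+1}^2\frac{\LV}2 .
\]
In Proposition~\ref{prop:uniform}, the first lower bound is
$(1-\mu)\gamma\vmin$; divide \eqref{eq:main} by
$\kmax(1-\mu)\gamma\vmin$ and substitute $\gamma=2\mu\vmin/(G\LV)$. In
Proposition~\ref{prop:nonuniform}, it is
\[
\frac{\gamma\vmin}2\left(1-\Big(1-\frac{\gamma_{k+1}}\gamma\Big)^2\right)
=\frac{\gamma\vmin}{2p_\star}\,p_k ;
\]
divide \eqref{eq:main} by $\gamma\vmin/(2p_\star)$ and substitute
$\gamma=\vmin/(G\LV)$. \hfill$\square$

\subsubsection{Proof of Proposition~\ref{prop:pairs}}
\label{sec:proof:pairs}

Let $\Sigma$ be the geometric sum in \eqref{eq:admissible}; note that
$\rho>0$. In cases (a) and (b), take $\beta=(1-\lambda)/n$, so that
$1+1/\beta=n\kappa$. In case (a), $\rho=1-(\lambda-Cn^{-1/3})/n<1$ and
$\Sigma\le n/(\lambda-Cn^{-1/3})$. In case (b),
$\rho=1-\lambda/n+C(n\kmax)^{-2/3}\le1$ and $\Sigma\le\kmax$. Inserting
these bounds in \eqref{eq:admissible} gives the announced values of $G$.

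In case (c), take $\beta=1/(4m)$. Since
$\gamma^2L^2\le m^{-4/3}/9\le1/(4m)$, we have $\rho\le1-1/n+1/(2m)$. If
$m=n$, then $\Sigma\le2n$. If $m=\kmax$, each term of $\Sigma$ is at most
$e^{1/2}<2$. In both situations $\Sigma\le2m$, and the left-hand side of
\eqref{eq:admissible} is at most
\[
1+5m\cdot\frac{m^{-4/3}}9\cdot2m\le3m^{2/3}
\le3m^{2/3}\,\frac{\bar L\vmin}{\LV}=G . \tag*{$\square$}
\]

\begin{thebibliography}{99}

\bibitem[Allen-Zhu and Hazan(2016)]{allenzhu}
Z.~Allen-Zhu and E.~Hazan. Variance reduction for faster non-convex
optimization. In {\em Proceedings of ICML}, 699--707, 2016.

\bibitem[Capp\'e and Moulines(2009)]{cappe}
O.~Capp\'e and E.~Moulines. On-line expectation-maximization algorithm for
latent data models. {\em J. Roy. Statist. Soc. B}, 71:593--613, 2009.

\bibitem[Defazio et~al.(2014)]{defazio}
A.~Defazio, F.~Bach and S.~Lacoste-Julien. SAGA: a fast incremental
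gradient method with support for non-strongly convex composite objectives.
In {\em Advances in Neural Information Processing Systems 27}, 1646--1654,
2014.

\bibitem[Delyon et~al.(1999)]{delyon}
B.~Delyon, M.~Lavielle and E.~Moulines. Convergence of a stochastic
approximation version of the EM algorithm. {\em Ann. Statist.},
27:94--128, 1999.

\bibitem[Dempster et~al.(1977)]{dempster}
A.~Dempster, N.~Laird and D.~Rubin. Maximum likelihood from incomplete
data via the EM algorithm. {\em J. Roy. Statist. Soc. B}, 39:1--38, 1977.

\bibitem[Fort et~al.(2020)]{fgm}
G.~Fort, P.~Gach and E.~Moulines. Fast Incremental Expectation
Maximization for finite-sum optimization: nonasymptotic convergence.
arXiv:2012.14670, 2020. Published in {\em Statistics and Computing}, 31,
2021.

\bibitem[Ghadimi and Lan(2013)]{ghadimi}
S.~Ghadimi and G.~Lan. Stochastic first- and zeroth-order methods for
nonconvex stochastic programming. {\em SIAM J. Optim.}, 23:2341--2368,
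2013.

\bibitem[Horv\'ath and Richt\'arik(2018)]{horvath}
S.~Horv\'ath and P.~Richt\'arik. Nonconvex variance reduced optimization
with arbitrary sampling. arXiv:1809.04146, 2018.

\bibitem[Karimi et~al.(2019)]{karimi}
B.~Karimi, H.-T.~Wai, E.~Moulines and M.~Lavielle. On the global
convergence of (fast) incremental Expectation Maximization methods. In
{\em Advances in Neural Information Processing Systems 32}, 2837--2847,
2019.

\bibitem[Li and Richt\'arik(2020)]{li}
Z.~Li and P.~Richt\'arik. A unified analysis of stochastic gradient
methods for nonconvex federated optimization. arXiv:2006.07013, 2020.

\bibitem[Neal and Hinton(1998)]{neal}
R.~Neal and G.~Hinton. A view of the EM algorithm that justifies
incremental, sparse, and other variants. In {\em Learning in Graphical
Models}, 355--368. Kluwer, 1998.

\bibitem[Nesterov(2004)]{nesterov}
Y.~Nesterov. {\em Introductory Lectures on Convex Optimization}. Kluwer,
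2004.

\bibitem[Reddi et~al.(2016a)]{reddi:svrg}
S.~Reddi, A.~Hefny, S.~Sra, B.~P\'oczos and A.~Smola. Stochastic variance
reduction for nonconvex optimization. In {\em Proceedings of ICML},
314--323, 2016.

\bibitem[Reddi et~al.(2016b)]{reddi:saga}
S.~Reddi, S.~Sra, B.~P\'oczos and A.~Smola. Fast incremental method for
nonconvex optimization. arXiv:1603.06159, 2016.

\bibitem[Zhu et~al.(2026)]{zhu}
F.~Zhu, R.~W.~Heath~Jr. and A.~Mitra. A short and unified convergence
analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\end{document}
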